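\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,margin=25mm]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\numberwithin{equation}{section}

\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\K}{\mathbb{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Cl}{\Sigma_{\ell,n,m}^{r,\kappa}}
\newcommand{\dd}{\mathrm{d}}

\title{Bounds of sharp order for the controllability and\\ stabilizability radii of port-Hamiltonian descriptor systems}
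\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parindent}{0em}
\setlength{\parskip}{0.6ex}
\maketitle

\paragraph{Abstract}
Ilchmann, Kirchhoff and Schaller showed that port-Hamiltonian descriptor systems $\tfrac{\dd}{\dd t}Ex=(J-R)Qx+Bu$ are relative generically controllable, or stabilizable, in the same dimensions as unstructured systems. We determine how robust these properties can be. We consider systems of norm at most one with $\rk R\le r$ and $Q=GE$, where $G>0$ has condition number at most~$\kappa$; relative generically, the latter holds for some~$\kappa$. In all dimensions, and up to absolute constants, we find the largest distances to uncontrollability and to unstabilizability under unstructured complex perturbations. For $n$ equations, $n$ states and $m\le n$ inputs they are of order $\sqrt{\theta m/n}$ and~$\theta$, where $\theta=\min\{1,(m+r)(1+\ln\kappa)/n\}$. For fixed $m$ and~$r$, such a system therefore needs an exponentially ill-conditioned Hamiltonian to compete with the best unstructured systems.

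\paragraph{Keywords} port-Hamiltonian system $\cdot$ differential-algebraic equation $\cdot$ distance to uncontrollability $\cdot$ stabilizability radius $\cdot$ relative genericity $\cdot$ weighted shift

\paragraph{Nomenclature}\ \\[2mm]
\begin{tabular}{lp{350pt}}
$\N$, $\N^*$, $\K$ & the non-negative integers, the positive integers, one of the fields $\R$, $\CC$\\
$X^*$, $X^\top$, $X^+$ & adjoint, transpose and Moore--Penrose inverse of a matrix $X$\\
$\norm{\cdot}$ & Euclidean norm of a vector, spectral norm of a matrix\\
$\sigma(X)$ & the least of the $\min\{k,k'\}$ singular values of $X\in\CC^{k\times k'}$\\
$\cond G$ & $:=\norm{G}\,\norm{G^{-1}}$\\
$e_j$ & the $j$-th unit vector\\
$\Sph$, $\Sph_+$ & $:=\{(a,b)\in\CC^2\mid |a|^2+|b|^2=1\}$, \ $:=\{(a,b)\in\Sph\mid |a|\ge|b|\}$
\end{tabular}

\section{Introduction}

We study how far a port-Hamiltonian descriptor system
\begin{equation}\label{eq:pH}
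\tfrac{\dd}{\dd t}Ex=(J-R)Qx+Bu
\end{equation}
can be from losing controllability or stabilizability. Here $E,Q\in\K^{\ell\times n}$, $J,R\in\K^{\ell\times\ell}$ and $B\in\K^{\ell\times m}$ satisfy
\begin{equation}\label{eq:structure}
J=-J^*,\qquad R=R^*\ge0,\qquad E^*Q=Q^*E\ge 0 .
\end{equation}
The question links the literature on genericity with that on distance problems, and we review them in turn.

Lee and Markus~\cite{LM} in 1967 and Wonham~\cite{Won} in 1974 established that $\tfrac{\dd}{\dd t}x=Ax+Bu$ is generically controllable. In 2021, Ilchmann and Kirchhoff~\cite{IK} treated the differential-algebraic equations
\begin{equation}\label{eq:DAE}
\tfrac{\dd}{\dd t}Ex=Ax+Bu,
\end{equation}
and Kirchhoff~\cite{Kir} the port-Hamiltonian systems $\tfrac{\dd}{\dd t}x=JQx+Bu$. In 2023, Ilchmann, Kirchhoff and Schaller~\cite[Thms.~4.1, 5.1]{IKS} settled the class~\eqref{eq:pH}. Behavioural controllability and stabilizability are relative generic precisely for $\ell\ne n+m$, and the complete and strong versions precisely for $\ell<n+m$. These conditions are the same with or without dissipation, and they are the same as for~\eqref{eq:DAE}.

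Genericity gives no information on the size of the perturbations that a system tolerates. This size is the distance to uncontrollability of Paige~\cite{Pai}. Eising~\cite{Eis} expressed it by singular values in 1984, and Byers~\cite{Bye} studied it for descriptor systems. Karow and Kressner~\cite{KK} treated structured perturbations. Tsiamis and Pappas~\cite{TP} computed the value $\sin(\pi/(n+1))$ for a chain of $n$ integrators. For port-Hamiltonian systems there are characterizations of the distances to instability, to high index and to singularity~\cite{MMW,BMPS}, and there are results on realizations with a large passivity radius~\cite{BMV,MV}. These works concern a given system or a given transfer function. We ask instead for the best value in a whole class, as Beltr\'an, B\'etermin, Grabner and Steinerberger~\cite{BBGS} did for the conditioning of eigenvectors. We know of no earlier answer for~\eqref{eq:pH}.

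Let $\Cl$ consist of the triples $(E,A,B)$, $A=(J-R)Q$, with $\norm{[E,A,B]}\le1$, $\rk R\le r$ and $Q=GE$ for some $G>0$ with $\cond G\le\kappa$. Throughout the paper we write
\begin{equation}\label{eq:par}
\begin{gathered}
\nu:=\min\{\ell,n\},\qquad d:=|\nu+m-\ell|,\qquad p:=r+\max\{m,\ell-\nu\}\ \ge d,\\
\eta:=\min\Big\{1,\frac d\nu\Big\},\qquad \theta:=\min\Big\{1,\frac{p\,(1+\ln\kappa)}{\nu}\Big\}.
\end{gathered}
\end{equation}
Let $\rho_c$ and $\rho_s$ be the distances from $(E,A,B)$ to the complex triples that are not behaviourally controllable and not behaviourally stabilizable, respectively. Our main result is that, for all $\ell,n,m,r,\kappa$ and both fields,
\begin{equation}\label{eq:main}
\frac{\sqrt{\eta\theta}}{100}\ \le\ \sup_{\Cl}\rho_c\ \le\ 6\sqrt{\eta\theta},
\qquad\qquad
\frac{\theta}{400}\ \le\ \sup_{\Cl}\rho_s\ \le\ 36\,\theta .
\end{equation}
One explicit real system gives both lower bounds. The factor $\eta$ is a quantitative form of the condition $\ell\ne n+m$ of~\cite{IKS}. The factor $\theta$ is the cost of the port-Hamiltonian structure, which genericity does not detect. For $\ell=n$, $m=1$, $r\le n$ and $\ln\kappa\le n$ the orders are as follows.
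\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcc}
 & largest $\rho_c$ & largest $\rho_s$\\\hline
$R=0$, $Q=E$ & $1/n$ & $1/n$\\
$R=0$, $\cond G\le\kappa$ & $\sqrt{1+\ln\kappa}\,/n$ & $(1+\ln\kappa)/n$\\
$\rk R\le r$, $Q=E$ & $\sqrt{1+r}\,/n$ & $(1+r)/n$\\
no structure & $1/\sqrt n$ & $1$
\end{tabular}
\end{center}

The upper bound for $\rho_c$ starts from a Cauchy--Pompeiu formula for the right inverse of a pencil. Its trace is the classical expression for the degree of the kernel bundle as a curvature integral, cf.\ Martin and Hermann~\cite{MH} and Cowen and Douglas~\cite{CD}. This already yields the last row of the table, which serves only as a benchmark. The new step is to compress the formula to a subspace on which conservation of energy confines the integrand to a thin neighbourhood of the imaginary axis. The bound for $\rho_s$ uses wave packets, as in the theory of pseudospectra~\cite{TE}. The examples rely on the positive self-commutator of a shift with monotone weights~\cite{Shi}.

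In section~\ref{sec:pre} we introduce the system classes and the radii. Section~\ref{sec:int} contains the technical work: two estimates for rectangular pencils, their application to~\eqref{eq:pH}, and the extremal systems. Controllability is treated in section~\ref{sec:contr}, including the case $E=I$. Stabilizability is treated in section~\ref{sec:stab}, together with a result on structure-preserving perturbations. Open questions are listed in section~\ref{sec:out}.

\section{System classes, controllability, stabilizability, and radii}\label{sec:pre}

\subsection{Port-Hamiltonian system classes}

As in~\cite{IKS}, $\Sigma^{sdH}_{\ell,n,m}$ is the set of all $(E,J,R,Q,B)$ satisfying~\eqref{eq:structure}, where $\ell,n,m\in\N^*$. A subset is \emph{relative generic} if it contains a Euclidean dense subset of $\Sigma^{sdH}_{\ell,n,m}$ that is open in the relative real Zariski topology. For $r\in\N$ and $\kappa\in[1,\infty)$ put
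\[
\Cl:=\left\{(E,A,B)\ \left|\ \begin{array}{l}
A=(J-R)Q\ \text{ for some }(E,J,R,Q,B)\in\Sigma^{sdH}_{\ell,n,m},\ \rk R\le r,\\
Q=GE\ \text{ for some }G=G^*>0,\ \cond G\le\kappa,\quad \norm{[E,A,B]}\le1
\end{array}\right.\right\}.
\]
The Hamiltonian of such a system is $\tfrac12(Ex)^*G(Ex)$. Conservative systems correspond to $r=0$, while $r=\ell$ allows any dissipation. The norm bound is a normalization, since $E,Q,B$ may be multiplied by a common positive number. The existence of $G$ is no restriction in the generic sense.

\begin{Lemma}\label{lem:G}
The tuples with $Q=GE$ for some $G=G^*>0$ are relative generic in $\Sigma^{sdH}_{\ell,n,m}$.
\end{Lemma}
\begin{proof}
Put $H=E^*Q$. The condition $\rk H=\nu$ is Zariski open. By~\cite[Lem.~3.9]{IKS}, for fixed $Q$ the matrices of rank $\nu$ are dense in $\{E\mid E^*Q=Q^*E\ge0\}$. For such an $E$ and $\varepsilon>0$, the matrix $E^*(Q+\varepsilon E)\ge0$ has rank $\nu$. So the condition is dense.

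If $\rk H=\nu$, then $\ker H=\ker E=\ker Q$. Hence $G:=QH^+Q^*+I-EE^+\ge0$ satisfies $GE=Q$. If $v^*Gv=0$, then $v=Ex$ for some $x$ with $x^*Hx=0$, and so $v=0$.
\end{proof}

We attach to every triple $(E,A,B)$ the matrices
\begin{equation}\label{eq:MN}
M:=(E-A)/\sqrt2,\qquad N:=(E+A)/\sqrt2 .
\end{equation}
Then $\norm{[M,N,B]}=\norm{[E,A,B]}$. The structure takes the following form in these variables.

\begin{Lemma}\label{lem:cayley}
(a) If $(E,A,B)\in\Cl$, then $N=UM+Z$, where $\rk Z\le r$ and $U$ is invertible with $\norm{U^j}\le\sqrt\kappa$ for all $j\in\mathbb Z$.

(b) Let $M,N\in\K^{\ell\times n}$ and $G=G^*>0$. Suppose that $\ker(M+N)\subseteq\ker M$ and that $D:=M^*GM-N^*GN\ge0$ has rank at most $r$. Define $E,A$ by~\eqref{eq:MN} and put $Q=GE$. Then $A=(J-R)Q$ for some $J,R$ with~\eqref{eq:structure} and $\rk R\le r$.
\end{Lemma}
\begin{proof}
(a) Put $U=(I+JG)(I-JG)^{-1}$. The matrix $G^{1/2}UG^{-1/2}$ is the Cayley transform of $G^{1/2}JG^{1/2}$ and thus unitary, which gives the bound on $U^j$. From $\sqrt2M=(I-JG)E+RQ$ and $\sqrt2N=(I+JG)E-RQ$ we obtain $N-UM=-(I+U)RQ/\sqrt2$.

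(b) We have $D=-(Q^*A+A^*Q)$, and both $A$ and $D$ vanish on $\ker Q$. Put $R=\tfrac12(Q^+)^*DQ^+$ and $A_0=A+RQ$. Then $Q^*A_0$ is skew-adjoint and $A_0Q^+Q=A_0$. Therefore
\[
J:=A_0Q^+-(A_0Q^+)^*-(Q^+)^*Q^*A_0Q^+
\]
is skew-adjoint and satisfies $JQ=A_0$.
\end{proof}

\subsection{Controllability and stabilizability}

We need only the algebraic criteria of Berger and Reis~\cite[Cor.~4.3]{BR}, as stated in~\cite[Props.~2.1, 2.2]{IKS}. Let the columns of $E_0$ span $\ker E$. The system~\eqref{eq:DAE} is
\[
\begin{array}{lcl}
\text{behaviourally controllable}&\iff&\forall\lambda\in\CC:\ \rk[\lambda E-A,B]=\rk_{\CC(x)}[xE-A,B],\\
\text{completely controllable}&\iff&\forall\lambda\in\CC:\ \rk[\lambda E-A,B]=\rk[E,B]=\rk[E,A,B],\\
\text{strongly controllable}&\iff&\forall\lambda\in\CC:\ \rk[\lambda E-A,B]=\rk[E,AE_0,B]=\rk[E,A,B].
\end{array}
\]
The three stabilizability concepts arise by restricting to $\operatorname{Re}\lambda\ge0$. The complete and the strong concept each imply the behavioural one.

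\subsection{The two radii}

\begin{Definition}\label{def:radii}
The \emph{controllability radius} $\rho_c(E,A,B)$ is the infimum of $\norm{[E'-E,A'-A,B'-B]}$ over all complex triples $(E',A',B')$ that are not behaviourally controllable. The \emph{stabilizability radius} $\rho_s(E,A,B)$ is defined in the same way with behavioural stabilizability.
\end{Definition}

The next lemma is a version of the formulas in~\cite{Eis,Bye}. We prove it because the above concepts also admit systems with rank-deficient pencils.

\begin{Lemma}\label{lem:radii}
Every triple satisfies
\[
\rho_c=\min_{(a,b)\in\Sph}\sigma([aM-bN,B]),\qquad \rho_s=\min_{(a,b)\in\Sph_+}\sigma([aM-bN,B]).
\]
If $\ell\le n+m$, then the complete and the strong concepts lead to the same radii.
\end{Lemma}
\begin{proof}
The unitary substitution $a=(\alpha+\beta)/\sqrt2$, $b=(\beta-\alpha)/\sqrt2$ gives $aM-bN=\alpha E-\beta A$, and it turns $|a|\ge|b|$ into $\operatorname{Re}\alpha\bar\beta\ge0$. Let $\delta$ be the minimum in question. After a perturbation of norm less than $\delta$, the matrix $[\alpha E-\beta A,B]$ has full rank for all admissible $(\alpha,\beta)$, including $(1,0)$. This implies the behavioural property and, if $\ell\le n+m$, the other two.

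Conversely, take a minimizer $(\alpha,\beta)$ and a matrix $[\Delta_1,\Delta_2]$ of norm $\delta$ whose addition makes $[\alpha E-\beta A,B]$ rank-deficient. Replace the triple by $(E+\bar\alpha\Delta_1,A-\bar\beta\Delta_1,B+\Delta_2)$, which lies at distance~$\delta$. All further changes will be arbitrarily small. If $\beta=0$, replace $E$ by $E+\varepsilon A$, $\varepsilon>0$; this moves the rank drop to $\lambda=1/\varepsilon$. So we may assume that $[\lambda E-A,B]$ is rank-deficient at a finite admissible~$\lambda$.

If $\ell\le n+m$, fix a row $y\neq0$ with $y[\lambda E-A,B]=0$. Otherwise fix $(x,u)\ne0$ with $(\lambda E-A)x+Bu=0$; after a small change of $B$ we may assume $x\ne0$. The triples obeying the fixed equation form a linear space. This space contains a triple with $[E,B]$ of full rank. Indeed, in the first case choose such a pair with $yB=0$ and take $A=\lambda E$; in the second choose any such pair and solve for $A$. Hence these triples are dense in the linear space. They have full rank over $\CC(x)$ but not at $\lambda$, so all three properties fail.
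\end{proof}

In particular, both radii are continuous and positively homogeneous, and $\rho_c\le\rho_s\le\norm{[E,A,B]}$.

\begin{Lemma}\label{lem:square}
If $\ell<n$, then the pairs $(\rho_c,\rho_s)$ attained on $\Cl$ and on $\Sigma^{r,\kappa}_{\ell,\ell,m}$ are the same, and so are the numbers~\eqref{eq:par}.
\end{Lemma}
\begin{proof}
Since $Q=GE$, we have $\ker E\subseteq\ker Q\subseteq\ker A$. After a unitary change of the state, the last $n-\ell$ columns of $E$, $Q$ and $A$ vanish. Deleting or appending these columns does not affect the singular values in Lemma~\ref{lem:radii}. The numbers~\eqref{eq:par} depend on $n$ only through~$\nu$.
\end{proof}

\section{Rectangular pencils and extremal systems}\label{sec:int}

This section prepares the proofs of the main results. The upper bounds will follow from Lemmata~\ref{lem:integral} and~\ref{lem:packet} combined with Proposition~\ref{prop:reduce}, and the lower bounds from Proposition~\ref{prop:example}.

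\subsection{Pencils with long trajectories}

In the following definition and the two lemmata after it, $k\in\N^*$ and $d\in\N$ are arbitrary, and $M,N\in\CC^{k\times(k+d)}$ satisfy $\norm{aM-bN}\le1$ for all $(a,b)\in\Sph$.

\begin{Definition}
Let $L\in\N^*$. A row $y_0\in\CC^{1\times k}$ is \emph{$(L,\kappa)$-extendable} if it belongs to a sequence of rows $y_{-L},\dots,y_L$ with
\begin{align}
y_jN&=y_{j+1}M &&(-L\le j<L),\label{eq:chain1}\\
\max\{\norm{y_jM},\norm{y_jN}\}&\le\sqrt\kappa\,\norm{y_i} &&(|i|,|j|\le L).\label{eq:chain2}
\end{align}
\end{Definition}

\begin{Lemma}\label{lem:integral}
Let $\delta=\min_{\Sph}\sigma(aM-bN)$. Then $k\delta^2\le d$. If $Y$ is a linear space of $(L,\kappa)$-extendable rows, then
\[
\delta^2\dim Y\le\frac{3d\,(1+\ln\kappa)}{2L}.
\]
\end{Lemma}
\begin{proof}
We may assume $\delta>0$. For $z\in\CC$ put
\[
P=zM-N,\qquad \omega=1+|z|^2,\qquad S=P^*(PP^*)^{-1},\qquad \Pi=I-SP .
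\]
Then $PP^*\ge\delta^2\omega I$, and $\Pi$ is the orthogonal projector onto $\ker P$, which has dimension $d$.

\textsc{Step 1:} We represent the identity matrix by an integral. Since $\partial_{\bar z}P=0$ and $\partial_{\bar z}P^*=M^*$,
\[
\partial_{\bar z}S=M^*(PP^*)^{-1}-P^*(PP^*)^{-1}PM^*(PP^*)^{-1}=\Pi M^*(PP^*)^{-1}.
\]
Moreover, $zMS=I+NS=I+O(|z|^{-1})$ as $z\to\infty$. Let $\mathcal A$ denote area measure. We apply Stokes' formula $\int_{|z|<\varrho}\partial_{\bar z}f\,\dd\mathcal A=\frac1{2i}\oint_{|z|=\varrho}f\,\dd z$ to $f=MS$ and let $\varrho\to\infty$. This gives
\begin{equation}\label{eq:identity}
I_k=\frac1\pi\int_\CC M\Pi M^*(PP^*)^{-1}\,\dd\mathcal A .
\end{equation}
Step 2 shows that the integral converges absolutely.

\textsc{Step 2:} We compress~\eqref{eq:identity}. If $x\in\ker P$, then $\omega Mx=(M+\bar zN)x$. Hence $\norm{M\Pi}\le\omega^{-1/2}$. Let $\Lambda\in\CC^{k'\times k}$ have orthonormal rows. Multiply~\eqref{eq:identity} by $\Lambda$ from the left and by $\Lambda^*$ from the right, and take the trace. As the integrand has rank at most $d$,
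\begin{equation}\label{eq:compress}
k'\le\frac{d}{\pi\delta^2}\int_\CC\norm{\Lambda M\Pi}\,\omega^{-3/2}\,\dd\mathcal A .
\end{equation}
Under the map $z\mapsto t=\ln|z|$, the measure $\pi^{-1}\omega^{-2}\dd\mathcal A$ becomes the probability measure $\dd t/(2\cosh^2t)$ on $\R$. The choice $\Lambda=I$ therefore yields $k\delta^2\le d$.

\textsc{Step 3:} We localize the integrand. Let the rows of $\Lambda$ be an orthonormal basis of $Y\neq\{0\}$, and let $y_0\in Y$ and $x\in\ker P$ be unit vectors. By~\eqref{eq:chain1}, $y_{j+1}Mx=y_jNx=z\,y_jMx$. Consequently,
\[
y_0Mx=z^L\,y_{-L}Mx,\qquad y_LNx=z^{L+1}\,y_0Mx .
\]
Now~\eqref{eq:chain2} gives $|y_0Mx|\le\sqrt\kappa\min\{|z|^L,|z|^{-L-1}\}\le\sqrt{2\kappa}\,e^{-L|t|}\omega^{-1/2}$. Together with Step 2,
\[
\norm{\Lambda M\Pi}\le\omega^{-1/2}\min\{1,\sqrt{2\kappa}\,e^{-L|t|}\}.
\]
Inserting this into~\eqref{eq:compress} and using $\cosh t\ge1$, we arrive at
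\[
\delta^2\dim Y\le\frac d2\int_\R\min\{1,\sqrt{2\kappa}\,e^{-L|t|}\}\,\dd t=\frac{d\,(1+\ln\sqrt{2\kappa})}{L}\le\frac{3d\,(1+\ln\kappa)}{2L}.\qedhere
\]
\end{proof}

\begin{Lemma}\label{lem:packet}
If there is an $(L,\kappa)$-extendable row $y_0\ne0$, then
\[
\delta:=\min_{|z|=1}\sigma\big((zM-N)/\sqrt2\big)\le\frac{3(1+\ln\kappa)}{L}.
\]
\end{Lemma}
\begin{proof}
Put $\xi=\frac2L\ln(1+\sqrt\kappa)$ and
\[
c_j=e^{-\xi|j|}-e^{-\xi L},\qquad y(z)=\sum_{|j|\le L}c_jz^{-j}y_j,\qquad \Gamma^2=\sum_{|j|\le L}c_j^2\norm{y_j}^2>0,\qquad \mu=\min_i\norm{y_i}.
\]
There are at least $L$ indices with $|j|\le L/2$, and for them $c_j\ge e^{-\xi L}(e^{\xi L/2}-1)=\sqrt\kappa\,e^{-\xi L}$. Thus
\begin{equation}\label{eq:Gamma}
\Gamma\ge\sqrt{L\kappa}\,e^{-\xi L}\mu .
\end{equation}
Since $c_{\pm L}=0$, equation~\eqref{eq:chain1} gives
\[
y(z)(zM-N)=\sum_{j=-L}^{L-1}(c_{j+1}-c_j)\,z^{-j}\,y_jN .
\]
Let $j'\in\{j,j+1\}$ be the index closer to $0$. Then $|c_{j+1}-c_j|\le\xi(c_{j'}+e^{-\xi L})$. Also $\norm{y_jN}=\norm{y_{j+1}M}\le\min\{\norm{y_{j'}},\sqrt\kappa\mu\}$. So the $j$-th coefficient has norm at most $\xi\,(c_{j'}\norm{y_{j'}}+\sqrt\kappa\,e^{-\xi L}\mu)$, and each value of $j'$ occurs at most twice.

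By Parseval's identity and~\eqref{eq:Gamma}, the quadratic mean of $\norm{y(z)(zM-N)}$ over $|z|=1$ is at most
\[
\xi\big(\sqrt2\,\Gamma+\sqrt{2L\kappa}\,e^{-\xi L}\mu\big)\le2\sqrt2\,\xi\,\Gamma .
\]
By the definition of $\delta$, it is at least $\sqrt2\,\delta\,\Gamma$. Hence $\delta\le2\xi\le(4\ln2+2\ln\kappa)/L$.
\end{proof}

We return to the notation~\eqref{eq:par} and~\eqref{eq:MN}. The next proposition eliminates the input and shows that a port-Hamiltonian system has many extendable rows.

\begin{Proposition}\label{prop:reduce}
Let $\ell\ge n$, $\ell>m$ and $k=\min\{\ell-m,n\}$. Let $\norm{[E,A,B]}\le1$ and $\rho_s(E,A,B)>0$. Then there are $\widehat M,\widehat N\in\CC^{k\times(k+d)}$ with the following properties.
\begin{enumerate}
\item[(a)] For all $(a,b)\in\Sph$: \ $\sigma([aM-bN,B])\le\sigma(a\widehat M-b\widehat N)$ and $\norm{a\widehat M-b\widehat N}\le1$.
\item[(b)] If $(E,A,B)\in\Cl$ and $n\ge6p$, then $(\widehat M,\widehat N)$ has a linear space of $(L,\kappa)$-extendable rows of dimension at least $n/2$, where $L=\lfloor n/(6p)\rfloor\ge n/(12p)$.
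\end{enumerate}
\end{Proposition}
\begin{proof}
Choose $W\in\CC^{(\ell-m)\times\ell}$ with orthonormal rows and $WB=0$. For (b), take $U$ and $Z$ from Lemma~\ref{lem:cayley}\,(a) and note that $\ell-(2L+1)p\ge n-3Lp\ge n/2$.

Case $\ell\le n+m$: Here $p=m+r$. Put $\widehat M=WM$ and $\widehat N=WN$. For every row $y$ we have $\norm{yW}=\norm y$ and $yW[aM-bN,B]=[y(a\widehat M-b\widehat N),0]$. This proves (a).

Consider the rows $v\in\CC^{1\times\ell}$ such that $vU^j$ annihilates $\ker W+\im Z$ for all $|j|\le L$. They form a space of dimension at least $\ell-(2L+1)p$. For such a row put $y_j=vU^jW^*$. Then $y_jW=vU^j$, so $v\mapsto y_0$ is injective, and for $-L\le j<L$,
\[
y_j\widehat N=vU^j(UM+Z)=vU^{j+1}M=y_{j+1}\widehat M .
\]
Both $\norm{y_j\widehat M}$ and $\norm{y_j\widehat N}$ are at most $\norm{vU^j}\le\sqrt\kappa\norm{vU^i}=\sqrt\kappa\norm{y_i}$. This proves (b).

Case $\ell>n+m$: Here $p=\ell-n+r$, and $[M,B]$ is injective because $\rho_s>0$. In particular $\ker W=\im B$. Put $\widehat M=(WM)^\top$ and $\widehat N=(WN)^\top$. Given $x$, choose $u$ such that $(aM-bN)x+Bu$ is orthogonal to $\im B$. Then
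\[
\norm{W(aM-bN)x}=\norm{(aM-bN)x+Bu}\ge\sigma([aM-bN,B])\,\norm x,
\]
which proves (a).

The space $M\ker Z$ has codimension at most $p$ in $\CC^\ell$. So the vectors $v$ with $U^jv\in M\ker Z$ for all $|j|\le L$ form a space of dimension at least $\ell-(2L+1)p$. For such a vector define $x_j\in\ker Z$ by $Mx_j=U^jv$. The map $v\mapsto x_0$ is linear and injective. We have $Nx_j=U^{j+1}v$, which equals $Mx_{j+1}$ for $j<L$. Both $\norm{Mx_j}$ and $\norm{Nx_j}$ are at most $\sqrt\kappa\norm{U^iv}\le\sqrt\kappa\norm{x_i}$. Hence the rows $y_j=x_j^\top$ prove (b).
\end{proof}

\subsection{The extremal systems}

Our examples are built from shifts whose weights lie at a distance of order $\theta$ below one and vary monotonically. The first feature produces the stabilizability radius and the second the controllability radius. Such a shift loses Euclidean norm at every site. A sawtooth-shaped $G$ concentrates the loss of energy at a few sites, where the input rows and $R$ can absorb it.

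\begin{Proposition}\label{prop:example}
For all $\ell,n,m\in\N^*$, $r\in\N$ and $\kappa\ge1$ there is a real triple in $\Cl$ with $\rho_c\ge\sqrt{\eta\theta}/100$ and $\rho_s\ge\theta/400$.
\end{Proposition}
\begin{proof}
By Lemma~\ref{lem:square} we may assume $\ell\ge n$. If $\ell\le m$, take $E=Q=[I_n,0]^\top/\sqrt2$, $J=R=0$ and $B=[I_\ell,0]/\sqrt2$; both radii are then at least $1/\sqrt2$. So let $\ell>m$, and put
\[
s=\min\{\ell-m,n\},\quad h=\max\{d,1\},\quad q=\Big\lfloor\frac ph\Big\rfloor,\quad k_0=\Big\lceil\frac nh\Big\rceil,\quad L=\Big\lceil\frac{k_0}q\Big\rceil,\quad t=\frac\theta{16},\quad\gamma=e\kappa .
\]
Since $h\le p$, we have $q\ge p/(2h)$. If $h\le n$, then $L-1\le k_0/q\le4n/p$; if $h>n$, then $L=1$. In both cases
\begin{equation}\label{eq:growth}
(1-2t)^{-(L-1)}\le e^{4t(L-1)}\le\gamma .
\end{equation}

\textsc{Step 1:} We define the shifts. Write $s=k_1+\dots+k_h$ with $0\le k_i\le k_0$. For each $k=k_i\ge1$ define $T_i\in\R^{k\times k}$ by $T_ie_k=0$ and $T_ie_j=w_je_{j+1}$ for $j<k$, where
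\[
w_j=\begin{cases}\sqrt{1-t-tj/k},&\ell\le n+m,\\ \sqrt{1-2t+tj/k},&\ell>n+m.\end{cases}
\]
Thus $1-2t\le w_j^2\le1-t$. Put $G^{(i)}=\diag(g_1,\dots,g_k)$, where $g_1=1$ and
\[
g_{j+1}=\begin{cases}1,&L\text{ divides }j,\\ g_j/w_j^2,&\text{otherwise.}\end{cases}
\]
By~\eqref{eq:growth}, $1\le g_j\le\gamma$. The matrix $G^{(i)}-T_i^\top G^{(i)}T_i$ is diagonal with entries in $[0,\gamma]$, and its last entry is $g_k$. Its $j$-th entry vanishes unless $L$ divides $j$ or $j=k$. So it has at most $\lceil k/L\rceil\le q$ nonzero entries.

Let $T,G_0\in\R^{s\times s}$ be the direct sums of the $T_i$ and of the $G^{(i)}$. Define $F\in\R^{s\times d}$ as follows. Its $i$-th column is the first unit vector of the $i$-th block if $\ell<n+m$, and the last one if $\ell>n+m$. The column is zero if $k_i=0$, and $F$ is void if $d=0$.

\textsc{Step 2:} We define the first $\ell-m$ equations. Put
\[
\begin{array}{llll}
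M_1=[0,I_s], & N_1=[F,T], & G_1=G_0 & \text{if }\ell\le n+m,\\[1ex]
M_1=\begin{bmatrix}I_s\\0\end{bmatrix}, & N_1=\begin{bmatrix}T\\F^\top\end{bmatrix}, & G_1=\diag(G_0,G_F) & \text{if }\ell>n+m.
\end{array}
\]
Here $M_1,N_1\in\R^{(\ell-m)\times n}$. The $i$-th entry of the diagonal matrix $G_F$ is the last entry of $G^{(i)}$, or $1$ if $k_i=0$. Write
\[
M_1^\top G_1M_1-N_1^\top G_1N_1=\Delta_+-\Delta_-,
\]
where $\Delta_-=\diag(I_d,0)$ if $\ell<n+m$ and $\Delta_-=0$ otherwise.

We claim that $\Delta_+$ is diagonal with entries in $[0,\gamma]$ and has rank at most $m+r$. If $\ell\le n+m$, then $F^\top G_0T=0$ and
\[
\Delta_+=\diag(I_d-F^\top G_0F,\ G_0-T^\top G_0T).
\]
A non-empty block contributes at most $q$ nonzero entries and an empty block contributes one. The total is at most $hq\le p=m+r$. If $\ell>n+m$, then $\Delta_+=G_0-T^\top G_0T-FG_FF^\top$. The last term cancels the last entry of each block, which leaves at most $d(q-1)\le p-d=m+r$ nonzero entries.

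\textsc{Step 3:} We define the last $m$ equations. If $\ell<n+m$, then $d\le m$. In this case let $M_2\in\R^{m\times n}$ have the entries $\varepsilon_i\gamma^{-1/2}$ in the positions $(i,i)$, $i\le d$, and zeros elsewhere, where $\varepsilon_i=\pm1$. Otherwise put $M_2=0$. Thus $\gamma M_2^\top M_2=\Delta_-$.

Select $\min\{m,\rk\Delta_+\}$ indices $j$ with $(\Delta_+)_{j,j}\ne0$. Let $N_2\in\R^{m\times n}$ consist of the corresponding rows $\sqrt{(\Delta_+)_{j,j}/\gamma}\;e_j^\top$, padded with zero rows. Put
\[
M=\begin{bmatrix}M_1\\M_2\end{bmatrix},\qquad N=\begin{bmatrix}N_1\\N_2\end{bmatrix},\qquad B=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad G=\diag(G_1,\gamma I_m).
\]
Then $M^\top GM-N^\top GN=\Delta_+-\gamma N_2^\top N_2$ is positive semidefinite of rank at most $r$. Each of $M$, $N_1$, $N_2$ has at most one nonzero entry in every row and column, and that entry has modulus at most one. Hence $\norm{[M,N,B]}\le2$.

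The signs can be chosen so that $M+N$ is injective. If $\ell\ge n+m$, the first $n$ rows of $M+N$ form the invertible matrix $I+T$. If $\ell<n+m$, the determinant of the first $n=s+d$ rows is affine in each $\varepsilon_i$, and the coefficient of $\varepsilon_1\cdots\varepsilon_d$ is $\pm\gamma^{-d/2}\det(I+T)\ne0$. Such a polynomial cannot vanish on all of $\{\pm1\}^d$.

\textsc{Step 4:} We estimate the singular values. Let $(a,b)\in\Sph$, $P_i=aM_i-bN_i$ and $C=aI-bT$. Since $C$ is a maximal square submatrix of $P_1$,
\begin{equation}\label{eq:est1}
\sigma(P_1)\ge\sigma(C)\ge|a|-|b|(1-t/2).
\end{equation}
On $\Sph_+$ this gives $\sigma(P_1)\ge t/(2\sqrt2)\ge\theta/46$.

Now let $d\ge1$. From $CC^*-C^*C=|b|^2(TT^\top-T^\top T)$ we obtain
\[
\begin{aligned}
P_1P_1^*&=C^*C+|b|^2(FF^\top+TT^\top-T^\top T)&&\text{if }\ell<n+m,\\
P_1^*P_1&=CC^*+|b|^2(FF^\top+T^\top T-TT^\top)&&\text{if }\ell>n+m.
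\end{aligned}
\]
On a block of size $k\ge2$ the two brackets equal
\[
\diag(1-w_1^2,\ t/k,\dots,t/k,\ w_{k-1}^2)\quad\text{and}\quad\diag(w_1^2,\ t/k,\dots,t/k,\ 1-w_{k-1}^2),
\]
respectively, and on a block of size one they equal $1$. All these entries are at least $t/k_0\ge\eta\theta/32$. Hence $\sigma(P_1)\ge\sqrt{\eta\theta}/12$ for $|b|\ge1/2$. For $|b|\le1/2$, inequality~\eqref{eq:est1} gives $\sigma(P_1)\ge1/3$. So $\sigma(P_1)\ge\sqrt{\eta\theta}/12$ on all of $\Sph$, and this is trivially true for $d=0$ as well.

Finally, $\norm{P_2}\le\sqrt2$ and
\[
[aM-bN,B]=\begin{bmatrix}P_1&0\\0&I\end{bmatrix}\begin{bmatrix}I&0\\P_2&I\end{bmatrix},
\qquad\text{so that}\qquad
\sigma([aM-bN,B])\ge\frac{\min\{1,\sigma(P_1)\}}{1+\sqrt2}.
\]

\textsc{Step 5:} We normalize. The matrix $G$ is diagonal with entries in $[1,e\kappa]$. Hence $G=XG'X$ with diagonal matrices $I\le G'\le\kappa I$ and $I\le X\le\sqrt e\,I$. Replace $[M,N,B]$ by $X[M,N,B]/(2\sqrt e)$. The new matrix has norm at most one, and Lemma~\ref{lem:cayley}\,(b), applied with $G'$, shows that the associated triple lies in $\Cl$. Multiplication by $X$ does not decrease singular values, and $2\sqrt e\,(1+\sqrt2)<8$. Step 4 and Lemma~\ref{lem:radii} now give $\rho_c\ge\sqrt{\eta\theta}/96$ and $\rho_s\ge\theta/368$.
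\end{proof}

\section{The largest controllability radius}\label{sec:contr}

We can now prove the first half of~\eqref{eq:main}.

\begin{Theorem}\label{thm:contr}
Let $\ell,n,m\in\N^*$, $r\in\N$ and $\kappa\ge1$, and let $\eta,\theta$ be as in~\eqref{eq:par}. Then
\[
\frac{\sqrt{\eta\theta}}{100}\ \le\ \sup_{(E,A,B)\in\Cl}\rho_c(E,A,B)\ \le\ 6\sqrt{\eta\theta}.
\]
For $\ell\le n+m$ the same holds for complete and for strong controllability.
\end{Theorem}
\begin{proof}
The lower bound is Proposition~\ref{prop:example}, and the last sentence follows from Lemma~\ref{lem:radii}. For the upper bound we may assume $\rho_c>0$ and, by Lemma~\ref{lem:square}, $\ell\ge n$.

We first note that every triple of norm at most one with $\ell\ge n$ satisfies
\begin{equation}\label{eq:free}
\rho_c^2\le2\eta .
\end{equation}
For $d\ge n/2$ this follows from $\rho_c\le1$. For $d<n/2$ we have $k=\min\{\ell-m,n\}\ge n-d>n/2$. Proposition~\ref{prop:reduce}\,(a) and Lemma~\ref{lem:integral} then give $\rho_c^2\le d/k\le2\eta$.

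If $\theta\ge1/6$, then~\eqref{eq:free} implies $\rho_c^2\le12\eta\theta$. If $\theta<1/6$, then $n>6p$, $\ell>m$, $\eta=d/n$ and $\theta=p(1+\ln\kappa)/n$. Proposition~\ref{prop:reduce}\,(b) and Lemma~\ref{lem:integral} yield
\[
\rho_c^2\le\frac2n\cdot\frac{3d\,(1+\ln\kappa)}{2}\cdot\frac{12p}{n}=36\,\eta\theta .\qedhere
\]
\end{proof}

According to~\cite[Cor.~4.2]{IKS}, generic controllability does not distinguish~\eqref{eq:pH} from~\eqref{eq:DAE}. The radii do.

\begin{Corollary}
Let $n\le\ell\ne n+m$, and let $\rho^*$ be the largest controllability radius among all triples over $\K$ of norm at most one. Then
\[
\frac{\sqrt\theta}{150}\,\rho^*\le\sup_{\Cl}\rho_c\le600\sqrt\theta\,\rho^* .
\]
\end{Corollary}
\begin{proof}
Theorem~\ref{thm:contr} with $r=\ell$ and~\eqref{eq:free} give $\sqrt\eta/100\le\rho^*\le\sqrt{2\eta}$. Now apply Theorem~\ref{thm:contr} with the given $r$.
\end{proof}

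For $\ell<n$ there can be a further gap, which no choice of $r$ and $\kappa$ closes. By Theorem~\ref{thm:contr}, Lemma~\ref{lem:G} and continuity, every system~\eqref{eq:pH} with $\ell<n$ and norm at most one has $\rho_c\le6\sqrt{m/\ell}$. In contrast, for $n=2\ell$ the unstructured triple $([I,0],[0,I],0)/\sqrt2$ has $\rho_c=1/\sqrt2$.

The matrix $E$ in Proposition~\ref{prop:example} may be ill-conditioned. For conservative square systems this is not needed: the same order is attained by ordinary differential equations, with the classical distance to uncontrollability $\tau(A,B)=\min_{\lambda\in\CC}\sigma([\lambda I-A,B])$ of~\cite{Pai,Eis}. The example below is a chain with asymmetric couplings, and $Q$ plays the role of the imaginary gauge transformation of Hatano and Nelson~\cite{HN}.

\begin{Proposition}
Let $m\le n$ and $\kappa\ge1$. Let $\tau^*$ be the supremum of $\tau(JQ,B)$ over all $J=-J^*$, $Q=Q^*>0$ in $\K^{n\times n}$ and $B\in\K^{n\times m}$ with $\cond Q\le\kappa$ and $\norm{[JQ,B]}\le1$. Then
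\[
\frac1{10}\ \le\ \tau^*\Big/\min\Big\{\sqrt{\frac mn},\ \frac mn\sqrt{1+\ln\kappa}\Big\}\ \le\ 19 .
\]
\end{Proposition}
\begin{proof}
The minimum equals $\sqrt{\eta\theta}$ for $\ell=n$ and $r=0$. Let $A=JQ$ and $(\alpha,\beta)\in\Sph$, and note that $\tau\le1$. The number $\sigma([\alpha I-\beta A,B])$ is at least $|\beta|\tau$ and at least $|\alpha|-|\beta|$. We use the first bound for $|\beta|\ge1/\sqrt5$ and the second otherwise. This gives $\tau\le\sqrt5\,\rho_c(I,A,B)$. Since $(I,A,B)/\sqrt2\in\Sigma^{0,\kappa}_{n,n,m}$, Theorem~\ref{thm:contr} yields $\tau\le6\sqrt{10}\sqrt{\eta\theta}\le19\sqrt{\eta\theta}$.

For the lower bound we take a direct sum of $m$ single-input systems of sizes $1\le k\le\lceil n/m\rceil$. Define $S\in\R^{k\times k}$ by $Se_k=0$ and $Se_j=\sqrt{j/k}\,e_{j+1}$ for $j<k$. Put
\[
w=e^{-\theta},\qquad A=S^\top-wS,\qquad B=e_k,\qquad Q=\diag(1,w^{-1},\dots,w^{-(k-1)}).
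\]
Then $J=AQ^{-1}$ is skew-symmetric, and $\cond Q\le e^{\theta n/m}\le e\kappa$. Moreover,
\[
AA^\top-A^\top A=(1-w^2)(S^\top S-SS^\top)=(1-w^2)\big(\tfrac1kI-e_ke_k^\top\big).
\]
Hence, for all $\lambda\in\CC$,
\[
(\lambda I-A)(\lambda I-A)^*+BB^\top\ \ge\ AA^\top-A^\top A+BB^\top\ \ge\ \frac{1-w^2}{k}\,I\ \ge\ 0.43\,\eta\theta\,I .
\]
Write $Q=XQ'X$ with diagonal matrices $I\le Q'\le\kappa I$ and $I\le X\le\sqrt e\,I$. The pair $(XAX^{-1},XB)=((XJX)Q',XB)$ has norm at most $\sqrt{5e}$ and satisfies $\tau\ge\sqrt{0.43\,\eta\theta/e}$. After division by $\sqrt{5e}$ we obtain $\tau\ge\sqrt{\eta\theta}/10$. The direct sum inherits these bounds.
\end{proof}

\section{The largest stabilizability radius}\label{sec:stab}

For stabilizability the factor $\eta$ disappears. In particular, the critical dimension $\ell=n+m$, where stabilizability is not relative generic by~\cite[Thm.~5.1]{IKS}, obeys the same law as all other dimensions.

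\begin{Theorem}\label{thm:stab}
Let $\ell,n,m\in\N^*$, $r\in\N$ and $\kappa\ge1$, and let $\theta$ be as in~\eqref{eq:par}. Then
\[
\frac\theta{400}\ \le\ \sup_{(E,A,B)\in\Cl}\rho_s(E,A,B)\ \le\ 36\,\theta .
\]
For $\ell\le n+m$ the same holds for complete and for strong stabilizability.
\end{Theorem}
\begin{proof}
By Proposition~\ref{prop:example} and Lemmata~\ref{lem:radii} and~\ref{lem:square}, it suffices to prove the upper bound for $\ell\ge n$ and $\rho_s>0$. If $\theta\ge1/6$, then $\rho_s\le1\le6\theta$. Otherwise $n>6p$ and $\ell>m$. The points $(z,1)/\sqrt2$ with $|z|=1$ belong to $\Sph_+$. Hence Proposition~\ref{prop:reduce} and Lemma~\ref{lem:packet} give
\[
\rho_s\le3(1+\ln\kappa)\cdot\frac{12p}n=36\,\theta .\qedhere
\]
\end{proof}

The two theorems can be read as lower bounds on the conditioning of every port-Hamiltonian representation of a given robust system.

\begin{Corollary}
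Let $\ell=n$ and $\norm{[E,A,B]}\le1$. If $A=(J-R)GE$ with $J=-J^*$, $R=R^*\ge0$ and $G=G^*>0$, then
\[
(m+\rk R)\,(1+\ln\cond G)\ \ge\ \frac1{36}\max\Big\{n\rho_s,\ \frac{n^2\rho_c^2}{m}\Big\}.
\]
\end{Corollary}
\begin{proof}
Apply Theorems~\ref{thm:contr} and~\ref{thm:stab} with $r=\rk R$ and $\kappa=\cond G$. Here $d=m$ and $p=m+r$.
\end{proof}

The perturbations in Definition~\ref{def:radii} need not preserve the structure. Our lower bounds remain valid for any smaller set of perturbations. In the following case the order of the upper bound also survives.

\begin{Proposition}\label{prop:structured}
Let $\K=\CC$, $\kappa=1$, $\ell\le n+m$ and $\nu\ge6(m+r)$. Let $(E,A,B)\in\Sigma^{r,1}_{\ell,n,m}$ with $\rho_s>0$. Then there is $(E',J',R',E',B)\in\Sigma^{sdH}_{\ell,n,m}$ with $\rk R'\le r$ which is not behaviourally stabilizable and for which $A'=(J'-R')E'$ satisfies
\[
\norm{[E'-E,A'-A]}\le21\,\theta .
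\]
\end{Proposition}
\begin{proof}
After rescaling $J$ and $R$ we may assume $Q=E$. The matrix $U$ of Lemma~\ref{lem:cayley}\,(a) is then unitary, and $M^*M-N^*N=2E^*RE$. Since $\sqrt2M=(I-J+R)E$, we also have $\ker M=\ker E\subseteq\ker N$.

Here $p=m+r$ and $\theta=p/\nu$. Put $L=\lfloor\nu/(6p)\rfloor$. As $(2L+1)p<\ell$, there is a unit row $y$ with $yU^j[B,Z]=0$ for $|j|\le L$. Put
\[
y(z)=\sum_{|j|<L}(L-|j|)\,z^{-j}\,yU^j .
\]
Over $|z|=1$, the mean of $\norm{y(z)(zI-U)}^2$ is $2L$, and the mean of $\norm{y(z)}^2$ is $L(2L^2+1)/3$. So for some $|z|=1$ we have $y(z)\neq0$, and the unit rows $v=y(z)/\norm{y(z)}$ and $v'=zvU^{-1}$ satisfy $\norm{v-v'}<\sqrt3/L<21\theta$. Moreover $vB=0$ and $v'Z=0$, whence $v'N=zvM$.

Choose a plane containing $v$ and $v'$. Let $V$ be the unitary matrix of determinant one which satisfies $vV=v'$ and is the identity on the orthogonal complement of that plane. On the plane, $V-I$ is a multiple of a unitary map, so $\norm{V-I}=\norm{v-v'}$.

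Put $N'=e^{i\varphi}VN$. For all but finitely many $\varphi\in[-\pi,\pi]$ we have $\ker(M+N')=\ker M$ and $ze^{i\varphi}\ne-1$. Fix such a $\varphi$, so small that $\norm{N'-N}\le21\theta$. Since $N'^*N'=N^*N$, Lemma~\ref{lem:cayley}\,(b) with $G=I$ turns $(M,N')$ into a system of the required form at the required distance. The relation $v[ze^{i\varphi}M-N',B]=0$ shows that $[\lambda E'-A',B]$ loses rank at a finite imaginary $\lambda$. At $\lambda=1$ its rank is $\rk[M,B]=\ell$, because $\rho_s>0$. So the system is not behaviourally stabilizable.
\end{proof}

Consequently, for complex conservative systems with $Q=E$ and $\ell=n\ge6m$, the largest controllability and stabilizability radii have order $m/n$ even if the perturbed system must again be conservative with $Q=E$. Here the suprema are taken over the triples of norm at most one with $\rho_s>0$.

\section{Conclusion and outlook}\label{sec:out}

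We have determined, up to absolute constants, how far the genericity theorems of~\cite{IKS} for the behavioural, complete and strong concepts can be strengthened to robustness under unstructured complex perturbations. The dissipation and the Hamiltonian enter only through the number $\theta$, the former by its rank and the latter by the logarithm of its condition number.

Three questions remain open. First, we have not determined the best constants in~\eqref{eq:main}. Secondly, the extremal systems are real, but the upper bounds use complex perturbations, and we do not know whether they hold for real ones. Thirdly, Proposition~\ref{prop:structured} covers structure-preserving perturbations only for $\kappa=1$. Structured and unstructured distances can differ widely~\cite{KK}, so the dependence on $\kappa$ may change in that setting.

\begin{thebibliography}{99}\small
\bibitem{BMV} C.~Beattie, V.~Mehrmann, P.~Van Dooren: Robust port-Hamiltonian representations of passive systems. Automatica 100, 182--186 (2019)
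\bibitem{BBGS} C.~Beltr\'an, L.~B\'etermin, P.~Grabner, S.~Steinerberger: How well-conditioned can the eigenvalue problem be? arXiv:2105.07922 (2021)
\bibitem{BMPS} P.~Benner, V.~Mehrmann, A.~Prajapati, P.~Sharma: Characterization of stability radii for robustly asymptotically stable dissipative Hamiltonian differential-algebraic systems. arXiv:2605.13891 (2026)
\bibitem{BR} T.~Berger, T.~Reis: Controllability of linear differential-algebraic systems -- a survey. In: Surveys in Differential-Algebraic Equations I, 1--61. Springer (2013)
\bibitem{Bye} R.~Byers: The descriptor controllability radius. In: Systems and Networks: Mathematical Theory and Applications, vol.~II. Akademie Verlag (1994)
\bibitem{CD} M.J.~Cowen, R.G.~Douglas: Complex geometry and operator theory. Acta Math. 141, 187--261 (1978)
\bibitem{Eis} R.~Eising: Between controllable and uncontrollable. Systems Control Lett. 4, 263--264 (1984)
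\bibitem{HN} N.~Hatano, D.R.~Nelson: Localization transitions in non-Hermitian quantum mechanics. Phys. Rev. Lett. 77, 570--573 (1996)
\bibitem{IK} A.~Ilchmann, J.~Kirchhoff: Differential-algebraic systems are generically controllable and stabilizable. Math. Control Signals Systems 33, 359--377 (2021)
\bibitem{IKS} A.~Ilchmann, J.~Kirchhoff, M.~Schaller: Port-Hamiltonian descriptor systems are relative generically controllable and stabilizable. arXiv:2302.05156 (2023)
\bibitem{KK} M.~Karow, D.~Kressner: On the structured distance to uncontrollability. Systems Control Lett. 58, 128--132 (2009)
\bibitem{Kir} J.~Kirchhoff: Linear port-Hamiltonian systems are generically controllable. arXiv:2104.02111 (2021)
\bibitem{LM} E.B.~Lee, L.~Markus: Foundations of Optimal Control Theory. Wiley (1967)
\bibitem{MH} C.~Martin, R.~Hermann: Applications of algebraic geometry to systems theory: the McMillan degree and Kronecker indices of transfer functions as topological and holomorphic system invariants. SIAM J. Control Optim. 16, 743--755 (1978)
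\bibitem{MMW} C.~Mehl, V.~Mehrmann, M.~Wojtylak: Distance problems for dissipative Hamiltonian systems and related matrix polynomials. Linear Algebra Appl. 623, 335--366 (2021)
\bibitem{MV} V.~Mehrmann, P.~Van Dooren: Optimal robustness of port-Hamiltonian systems. SIAM J. Matrix Anal. Appl. 41, 134--151 (2020)
\bibitem{Pai} C.C.~Paige: Properties of numerical algorithms related to computing controllability. IEEE Trans. Automat. Control 26, 130--138 (1981)
\bibitem{Shi} A.L.~Shields: Weighted shift operators and analytic function theory. In: Topics in Operator Theory, 49--128. Amer. Math. Soc. (1974)
\bibitem{TE} L.N.~Trefethen, M.~Embree: Spectra and Pseudospectra. Princeton University Press (2005)
\bibitem{TP} A.~Tsiamis, G.J.~Pappas: Linear systems can be hard to learn. arXiv:2104.01120 (2021)
\bibitem{Won} W.M.~Wonham: Linear Multivariable Control: A Geometric Approach. Springer (1974)
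\end{thebibliography}
\end{document}
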